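\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\V}{\mathcal{V}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cs}{C_{\mathrm{social}}}

\begin{document}

\title{Worst-Case Convergence Time of Pareto-Improvement-Driven Opinion Dynamics with Uniform Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Pareto-improvement-driven opinion dynamics of Luo, Zhang, Liu, Zhu and Mei, an individual may adopt a new opinion only if this increases neither social pressure nor the distance from the perceived truth. When the truth is common to all individuals, the dynamics is known to reach an equilibrium almost surely. This paper studies how long that takes for $n$ individuals and $D+1$ opinions, with each new opinion drawn uniformly from the admissible ones. We prove that the expected number of steps is at most $2n^2D$ on every weighted directed network, even if every individual has a different truth. For a common truth and $n\to\infty$, the worst-case expected time is asymptotic to $2n^2D$ if and only if $\ln D=o(n)$, and undirected weighted networks attain it throughout this range. For a common truth and fixed $n$, it is sublinear in $D$. Networks that guarantee consensus can also need $(2-o(1))n^2D$ steps when $\ln D=o(\sqrt n)$. On such networks, one individual who starts at the common truth brings the worst case to $\Theta(n^2+n\ln D)$.
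\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Luo, Zhang, Liu, Zhu and Mei~\cite{Luo} introduced the Pareto-Improvement-Driven (PID) opinion dynamics to describe individuals who will not trade conformity against honesty. Its equilibria include agreement on an opinion that everyone knows to be false, so the model offers a mechanism for pluralistic ignorance. The two central theorems of~\cite{Luo} establish almost-sure convergence in finite time and identify the networks on which the limit is always a consensus.

An equilibrium predicts behavior only if it is reached in a reasonable time. The convergence proof in~\cite{Luo} exhibits one update sequence that leads to an equilibrium. Waiting for a prescribed sequence gives only an estimate that is exponential in its length. The theorem also assumes a single truth, and the extension to several truths is listed in~\cite{Luo} as future work. In this paper we replace almost-sure convergence by an explicit time bound that allows several truths. For a single truth, we then determine exactly when this bound is asymptotically attained.

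\subsection{Literature review}
The closest relative of the PID model is the weighted-median dynamics of Mei et al.~\cite{Mei22,Mei24}. It has the same social cost, and its analysis also rests on cohesive sets, a notion that goes back to Morris~\cite{Morris}. Recent work obtains convergence rates for weighted-median models in which all agents are attached to fixed reference opinions~\cite{Chen26}, and consensus criteria for populations that mix averaging and median individuals~\cite{Cheng26}. A median response stays within the range of the current opinions. A Pareto improvement can leave that range, and this overshoot is the source of the slow convergence found below.

Convergence times vary widely among discrete opinion models. Polynomial bounds are known for discrete incremental voting~\cite{DIV} and for the voter model with an opinion graph~\cite{VOG}. Exponential lower bounds occur for majority dynamics with random tie-breaking~\cite{Zehmakan} and in ordinal Hegselmann--Krause systems~\cite{OHK}. These results concern other update rules, and we know of no earlier time bound for the PID dynamics.

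We borrow two standard techniques, namely additive drift~\cite{HeYao} and multiplicative drift~\cite{Doerr}. Our slow networks share an idea with that of Zehmakan~\cite{Zehmakan}: a process survives for a long time if it can stop only when many independent choices fail together. The node ordering in Section III-D is the cohesive expansion of~\cite{Luo,Mei24}.

\subsection{Statement of contributions}
Let there be $n$ individuals and $D+1$ opinions, and let each update be uniform among the admissible opinions.

First, the expected convergence time is at most $2n^2D$ for every network, every initial state and arbitrary individual truths, and its tail decays exponentially (Theorem~\ref{th:upper}). This strengthens Theorem~2 of~\cite{Luo}. The remaining results concern a common truth.

Second, the bound is sharp, including the constant $2$. As $n\to\infty$, the worst-case expected time $T(n,D)$ satisfies
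\[
T(n,D)=(2-o(1))\,n^2D\iff \ln D=o(n).
\]
The lower bound holds on undirected weighted networks (Theorem~\ref{th:lower}). The converse follows from a second upper bound (Theorem~\ref{th:fine}), which also gives $T(n,D)=O(n^2D^{n/(n+1)}(2+\ln D))$.

Third, we quantify the consensus and seeding results of~\cite{Luo}. Among networks that guarantee consensus, the worst case is still $(2-o(1))n^2D$ when $\ln D=o(\sqrt n)$ (Theorem~\ref{th:cons}). If every non-empty strictly cohesive set contains someone who starts at the truth, the worst case is $\Theta(n^2+n\ln D)$ (Theorem~\ref{th:seed}).

The first upper bound is a short drift computation, and most of the work lies elsewhere. The lower bounds need a population that keeps moving at nearly the lowest possible speed without stopping. The second upper bound shows that this cannot last indefinitely, by comparing a trajectory with a copy from which the overshoots have been removed.

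\subsection{Organization}
Section II defines the model. Section III states and proves the theorems, and Section IV concludes. The lemmas are proved in the appendices.

\section{Notations and Model Setup}
Let $\V=\{1,\dots,n\}$ with $n\ge2$, and let $W=(w_{ij})$ be a row-stochastic influence matrix. Write $w_i(S)=\sum_{j\in S}w_{ij}$. The network is \emph{undirected} if $W$ is obtained by normalizing the rows of a symmetric non-negative matrix. Self-loops are allowed.

Opinions lie in $\bO=\{m,\dots,M\}\subset\mathbb Z$, and $D=M-m\ge1$. For $x\in\bO^n$, put $\V_{>h}(x)=\{j\mid x_j>h\}$ and $\V_{<h}(x)=\{j\mid x_j<h\}$. Node $i$ perceives a truth $\theta_i\in\bO$. Its social cost for expressing $z$ is
\[
\Cs^i(z;x)=\sum_{j=1}^n w_{ij}|z-x_j|,
\]
where the sum includes $j=i$, and its cognitive cost is $|z-\theta_i|$.

\begin{definition}[PID opinion dynamics with uniform updates]\label{def:pid}
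The Pareto set of node $i$ in state $x$ is
\begin{align*}
P_i(x)=\big\{z\in\bO\ \big|\ &\Cs^i(z;x)\le\Cs^i(x_i;x),\\
&|z-\theta_i|\le|x_i-\theta_i|\big\}.
\end{align*}
In each step, a uniformly random node $i$ is activated, and its opinion is replaced by a uniformly random element of $P_i(x)$.
\end{definition}

The model of~\cite{Luo} is the case of a \emph{common truth} $\theta_i\equiv\theta$. The law of the random choice from $P_i(x)$ is left unspecified there. All time bounds in this paper are for the uniform law.

A node \emph{moves} when its opinion changes, and it is \emph{mobile} in $x$ if $P_i(x)\ne\{x_i\}$. An \emph{equilibrium} is a state with no mobile node. Let $\tau$ be the first time at which $x(t)$ is an equilibrium. Let $T(n,D)$ be the supremum of $\E\tau$ over all $W$, all common truths and all initial states.

\begin{definition}[Strictly cohesive set~\cite{Luo}]
A set $S\subseteq\V$ is strictly cohesive if $w_i(S)>1/2$ for all $i\in S$. We call the network a \emph{consensus network} if $\V$ is its only non-empty strictly cohesive set.
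\end{definition}

The results that we strengthen are as follows.

\begin{fact}[Theorems 2, 3 and 6 of~\cite{Luo}]\label{fact}
Assume a common truth $\theta$.
\begin{enumerate}
\item The time $\tau$ is almost surely finite.
\item Consensus is reached almost surely from every initial state exactly on consensus networks.
\item A set of nodes that start at $\theta$ forces almost-sure consensus on $\theta$, whatever the other initial opinions, exactly when it meets every non-empty strictly cohesive set.
\end{enumerate}
\end{fact}

\section{Theoretical Analysis of the Convergence Time}

\subsection{Basic properties and a universal bound}
The social gain of node $i$ for a step from $h+1$ down to $h$ is
\[
\gamma_i(h;x)=1-2w_i(\V_{>h}(x)).
\]
Indeed, $|h+1-x_j|-|h-x_j|$ equals $1$ if $x_j\le h$ and $-1$ otherwise. Hence, for integers $z\le x_i$,
\begin{equation}\label{eq:gain}
\Cs^i(x_i;x)-\Cs^i(z;x)=\sum_{h=z}^{x_i-1}\gamma_i(h;x).
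\end{equation}

The next lemma is proved in Appendix~\ref{app:pareto}. For a common truth, its first two statements are essentially contained in~\cite{Luo}.

\begin{lemma}[Structure of Pareto sets]\label{lem:pareto}
Let $d=x_i-\theta_i\ge0$ and $s=|P_i(x)|-1$.
\begin{enumerate}
\item $P_i(x)=\{x_i-s,\dots,x_i\}$ and $s\le2d$.
\item If $\theta_i\le h<x_i$ and $w_i(\V_{>h}(x))\le1/2$, then $h\in P_i(x)$. If $d>0$, node $i$ is mobile if and only if this inequality holds for $h=x_i-1$.
\item For $z$ uniform on $P_i(x)$, the expected progress $d-\E|z-\theta_i|$ equals $s/2$ if $s\le d$, and is at least $d/3$ if $s>d$.
\end{enumerate}
The mirrored statements hold when $x_i\le\theta_i$.
\end{lemma}

\begin{theorem}[Convergence time with individual truths]\label{th:upper}
Consider the dynamics of Definition~\ref{def:pid}, with any $W$, any $\theta_1,\dots,\theta_n\in\bO$ and any initial state. Then
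\[
\E\tau\le2n^2D,
\]
and $\Prob(\tau>t)\le e^{-t/(24n)}$ for every integer $t\ge6n^2D$.
\end{theorem}

\begin{proof}
Let $d_i=|x_i-\theta_i|$. Put $\phi_i=2d_i+1$ if $d_i>0$ and $m<\theta_i<M$, and put $\phi_i=2d_i$ otherwise. In the first case $d_i\le D-1$, so $\phi_i\le2D$ always. No update increases $\phi_i$.

Activating a mobile node $i$ lowers $\phi_i$ by at least $1$ in expectation. To see this, apply Lemma~\ref{lem:pareto}. If $1\le s\le d_i$, the expected decrease is at least $s$. If $s>d_i\ge2$, it is at least $2d_i/3>1$. If $s>d_i=1$, then $P_i(x)=\{\theta_i-1,\theta_i,\theta_i+1\}$, so $\phi_i$ falls from $3$ to $0$ with probability $1/3$.

Before time $\tau$, each step activates a mobile node with probability at least $1/n$. With $\Phi=\sum_i\phi_i$, the process $\Phi(x(t\wedge\tau))+(t\wedge\tau)/n$ is therefore a supermartingale. Thus $\E(t\wedge\tau)\le n\Phi(x(0))\le2n^2D$, and we let $t\to\infty$.

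For the tail, note that the Pareto set of a mobile node contains at least one opinion that lowers $d_i$ and at most two that do not. Each step before $\tau$ therefore lowers $\sum_id_i$ with conditional probability at least $1/(3n)$. This can happen at most $nD$ times. Hence $\Prob(\tau>t)\le\Prob(Z\le nD)$, where $Z$ is binomial with mean $\mu=t/(3n)\ge2nD$. The Chernoff bound $\Prob(Z\le\mu/2)\le e^{-\mu/8}$ finishes the proof.
\end{proof}

\begin{remark}
The tail argument also gives almost-sure convergence with individual truths for any time-homogeneous choice law with full support on $P_i(x)$. Since the state space is finite, one only has to replace $1/3$ by another positive constant.
\end{remark}

\subsection{Networks that attain the bound}
To make Theorem~\ref{th:upper} tight, there must usually be a single mobile node, and it must be able to advance by one unit only. We let a long path lower its opinions one node after another. When this wave ends, a few \emph{scouts} overshoot by one unit and start the next wave. Throughout, put
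\begin{equation}\label{eq:k}
k=\lceil162\ln(2nD)\rceil,\qquad J=(2k/9,\,4k/9).
\end{equation}
The two estimates below are proved in Appendix~\ref{app:prob}.

\begin{lemma}[Renewal and race estimates]\label{lem:prob}\leavevmode
\begin{enumerate}
\item If $N\in J$ is an integer and $Y\sim\mathrm{Bin}(k-N,1/2)$, then $\Prob(Y\notin J)\le1/(nD)$.
\item Consider two mutually exclusive types of steps. Suppose that, up to a stopping time, each step has type A with conditional probability at least $1/(2n)$ and type B with conditional probability at most $1/(2n)$. Suppose also that at most $a$ steps of type A can occur by that time. Then $3a$ steps of type B occur by that time with probability at most $e^{-a/2}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Slow convergence on undirected networks]\label{th:lower}
Consider the dynamics of Definition~\ref{def:pid} with $\bO=\{0,\dots,D\}$ and common truth $0$. If $n>4k$, there are a connected undirected weighted network and an initial state such that
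\[
\E\tau\ge2n^2D\Big(1-\frac{k+3}{n}\Big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (the network):}
Take $k$ scouts, path nodes $v_1,\dots,v_L$ with $L=n-k-1\ge3k$, and one node $\star$ that starts, and hence stays, at $0$. Define symmetric weights $a_{ij}$ as follows. Consecutive path nodes are joined with weight $9k$. Each scout is joined to $v_1$ with weight $1$ and to $v_L$ with weight $6$. Assign thresholds
\[
c_{v_1}=2k/9,\qquad c_{v_j}=8k\ \ (j\ge2),\qquad c_{\mathrm{scout}}=3.
\]
For each $i\ne\star$, choose $a_{ii}\ge0$ and $a_{i\star}=a_{\star i}>0$ with
\[
a_{ii}-a_{i\star}+\sum_{j\ne i,\star}a_{ij}=2c_i.
\]
All other weights are zero. Normalize the rows to obtain $W$. For $0\le h<x_i$, the gain $\gamma_i(h;x)$ is then equal to
\[
\Gamma_i(h)=\sum_{j\ne i,\star:\ x_j\le h}a_{ij}-c_i
\]
times a positive factor that depends only on $i$. By \eqref{eq:gain}, Pareto sets can be read off from the partial sums of $\Gamma_i$.

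\emph{Step 2 (one round):}
A round at level $h\in\{1,\dots,D-1\}$ starts from the following state. All path nodes hold $h$, some number $N\in J$ of scouts hold $h$, and the remaining \emph{lagging} scouts hold $h+1$. The round ends when $v_L$ moves.

At the start of the round, toss for each lagging scout a fair coin with faces $h$ and $h-1$. When that scout is activated with Pareto set $\{h-1,h,h+1\}$, let it stay with probability $1/3$ and otherwise go to the value on its coin. This does not change the law of the process. Let $Y$ be the number of coins that show $h-1$. The round \emph{fails} at once if $Y\notin J$. It also fails if $v_L$ moves while a scout is still lagging.

Suppose $Y\in J$, and let $y\le Y$ be the current number of scouts at $h-1$. By induction over the steps of the round, no node other than $\star$ is below $h-1$, the path nodes at $h-1$ form an initial segment, and the Pareto sets are as follows. (For $h=1$, ignore level $h-2$.)
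\begin{itemize}
\item A lagging scout has $\Gamma(h)=4$, $\Gamma(h-1)\in\{-3,-2\}$ and $\Gamma(h-2)=-3$. Its Pareto set is $\{h-1,h,h+1\}$. The same negative gains make the other scouts immobile.
\item A path node $i$ at $h-1$ has $\Gamma_i(h-2)=-c_i$ and is immobile.
\item A path node $i$ at $h$ has $\Gamma_i(h-1)=S-c_i$ and $\Gamma_i(h-2)=-c_i$, where $S$ is its weight to the scouts and path nodes at $h-1$. It is immobile if $S<c_i$, and its Pareto set is $\{h-1,h\}$ if $c_i\le S<2c_i$. For $v_1$ we have $S=y<4k/9$. For $v_j$ with $j\ge2$, we have $S\le6k$ before $v_{j-1}$ moves and $9k\le S\le15k$ afterwards.
\end{itemize}
Thus $v_1$ becomes mobile once $y\ge2k/9$, which eventually happens because $Y\in J$. The path nodes then move to $h-1$ in order. In each step, a path node moves with conditional probability at most $1/(2n)$.

While lagging scouts remain, one of them moves with probability at least $2/(3n)$ per step, and there are at most $k$ such moves. Since $L\ge3k$, Lemma~\ref{lem:prob} bounds the failure probability of the round by $1/(nD)+e^{-k/2}\le2/(nD)$. If $h\ge2$ and the round does not fail, it ends in a starting state for level $h-1$ with $N=Y$.

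\emph{Step 3 (counting moves):}
Initially, place $\lfloor k/3\rfloor\in J$ scouts at $D-1$ and all other scouts and path nodes at $D$. This is a round at level $D$ with no lagging scouts and $y=Y=\lfloor k/3\rfloor$, so Step 2 applies to it too.

Let $Q$ count the path moves in the rounds at levels $D,\dots,1$, up to the first failure. With probability at least $1-2/n$ there is no failure, and then $Q=LD$. On the other hand, only the first $\tau$ steps can contribute to $Q$, each with conditional probability at most $1/(2n)$. Hence
\[
\E\tau\ge2n\,\E Q\ge2nLD(1-2/n),
\]
which implies the claim.
\end{proof}

\subsection{Faster convergence on fine opinion scales}
Theorem~\ref{th:lower} allows $D$ to be exponential in $n$. We now show that some such restriction is necessary. In this subsection the truth is common, and we shift $\bO$ so that $\theta=0$. Opinions may lie on both sides of $0$.

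Node $i$ is \emph{pulled at level} $h\ge0$ if $i\in S$ and $w_i(S)\le1/2$, for $S=\V_{>h}(x)$ or $S=\V_{<-h}(x)$. A level is \emph{open} if some node is pulled at it. By Lemma~\ref{lem:pareto}, a pulled node is mobile, and a mobile node $i$ is pulled at level $|x_i|-1$. So $x$ is an equilibrium if and only if no level is open, which is Theorem~1 of~\cite{Luo}.

A step is \emph{exposed} if the activated node $i$ has $x_i\ne0$ and $0\in P_i(x)$. A step that is not exposed preserves the sign of every opinion.

\begin{definition}[Sweep and overshoot]\label{def:sweep}
A sweep starts in a non-equilibrium state, with a \emph{barrier} $b$ at the lowest open level. After each step, $b$ is replaced by the lowest open level that is at least $b$, or by $\infty$ if there is none. The sweep ends as soon as $b=\infty$ or an exposed step has been made. It is \emph{clean} if it has no exposed step.

Node $i$ \emph{enters} if it moves from $x_i$ to $z$ with $|z|\le b<|x_i|$, where $b$ is the barrier before the step. Its \emph{overshoot} is then $o_i=b-|z|$. A node that does not enter during the sweep has $o_i=0$.
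\end{definition}

A node enters at most once per sweep, since $|x_i|$ never increases and $b$ never decreases. A sweep need not end in an equilibrium, because levels behind the barrier can reopen. The following lemma is the key step, and it is proved in Appendix~\ref{app:sweep}.

\begin{lemma}[Stopping is as likely as any overshoot pattern]\label{lem:sweep}
For every non-equilibrium starting state and every $o\in\mathbb Z_{\ge0}^n$, the probability that the sweep is clean with overshoot vector $o$ is at most the probability that it ends in an equilibrium.
\end{lemma}

We cut each sweep into \emph{calls}. A call selects the lowest-indexed node $i$ that is pulled at the current barrier $b$. Its \emph{gap} is $g=|x_i|-b\ge1$, measured when the call starts. The call lasts until $i$ enters or an exposed step is made. If the sweep has not ended, the next call starts at once. Appendix~\ref{app:call} proves the following estimates.

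\begin{lemma}[Calls and exposed steps]\label{lem:call}\leavevmode
\begin{enumerate}
\item The barrier stays fixed until a call ends. Given the past, a call with gap $g$ has expected length at most $n(2+\ln g)$.
\item The expected total number of exposed steps is at most $3n(1+\log_2D)$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Upper bound for fine scales]\label{th:fine}
Consider the dynamics of Definition~\ref{def:pid} with a common truth. For $r>0$, put
\begin{align*}
\kappa(r)&=\frac{2+\ln\max\{1,r\}}{1+r},\\
B&=\binom{n+\lfloor rn\rfloor}{n}+3n(1+\log_2D).
\end{align*}
Then
\[
T(n,D)\le\kappa(r)\,n^2D+n^2(2+\ln D)\,B.
\]
\end{theorem}

\begin{proof}
Split the first $\tau$ steps into consecutive sweeps. Call a sweep \emph{fast} if it is clean and $\sum_io_i\ge rn$.

\emph{Step 1 (few sweeps are not fast):}
Fix $o$. Apply Lemma~\ref{lem:sweep} at the start of every sweep, using the strong Markov property, and sum over the sweeps. The expected number of clean sweeps with overshoot vector $o$ is then at most the expected number of sweeps that end in an equilibrium, which is at most $1$. There are $\binom{n+\lfloor rn\rfloor}{n}$ vectors $o$ with sum at most $rn$. Every sweep that is not clean contains an exposed step. By Lemma~\ref{lem:call}, the expected number of sweeps that are not fast is at most $B$.

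\emph{Step 2 (fast sweeps make progress):}
We have
\begin{equation}\label{eq:kappa}
2+\ln g\le\kappa(r)(g+r)\qquad\text{for all }g\ge1.
\end{equation}
Indeed, with $\rho=\max\{1,r\}$, concavity gives $2+\ln g\le1+\ln\rho+g/\rho$. This affine function is at most $\kappa(r)(1+r)$ at $g=1$, and its slope satisfies $1/\rho\le2/(1+r)\le\kappa(r)$.

A sweep selects each node at most once, so it has at most $n$ calls. In a clean sweep, a node $i$ selected with gap $g$ lowers $|x_i|$ by at least $g+o_i$. Any other node $i$ lowers $|x_i|$ by at least $o_i$. Let $\Delta$ be the decrease of $\sum_i|x_i|$ during the sweep. For a fast sweep, \eqref{eq:kappa} gives
\[
\sum_{\text{calls}}(2+\ln g)\le\kappa(r)\Big(\sum_{\text{calls}}g+rn\Big)\le\kappa(r)\Delta.
\]

\emph{Step 3 (summation):}
The values of $\Delta$ over all sweeps add up to at most $nD$. A sweep that is not fast has $\sum_{\text{calls}}(2+\ln g)\le n(2+\ln D)$. The calls partition the first $\tau$ steps, so Lemma~\ref{lem:call} yields
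\begin{align*}
\E\tau&\le n\,\E\sum_{\text{all calls}}(2+\ln g)\\
&\le n\big(\kappa(r)nD+n(2+\ln D)B\big).\qedhere
\end{align*}
\end{proof}

Together, the three theorems give our main result.

\begin{corollary}[Necessary and sufficient condition for sharpness]\label{cor:main}
Consider the dynamics of Definition~\ref{def:pid} with a common truth.
\begin{enumerate}
\item Let $n\to\infty$ and $D=D(n)$. Then $T(n,D)/(n^2D)\to2$ if and only if $\ln D=o(n)$. If $(\ln D)/n\to\infty$, then $T(n,D)/(n^2D)\to0$.
\item There is an absolute constant $C$ such that, for all $n$ and $D$,
\[
T(n,D)\le Cn^2D^{n/(n+1)}(2+\ln D).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
If $\ln D=o(n)$, then $k=o(n)$, and Theorems~\ref{th:upper} and~\ref{th:lower} give the limit $2$.

Let $\eta(r)=\ln(1+r)+r\ln(1+1/r)$. Taking $q=r/(1+r)$ and $R=\lfloor rn\rfloor$ in $\binom{n+R}{n}q^R(1-q)^n\le1$ shows that $\binom{n+R}{n}\le e^{n\eta(r)}$. Fix $r$, and consider any subsequence on which $\ln D\ge2\eta(r)n$. There $B\le\sqrt D+O(\ln^2D)$, so Theorem~\ref{th:fine} gives
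\[
T(n,D)\le(\kappa(r)+o(1))\,n^2D.
\]
If $\ln D\ne o(n)$, such a subsequence exists for some $r\in(0,1]$, because $\eta(r)\to0$ as $r\to0$. Since $\kappa(r)<2$, the limit cannot be $2$. If $(\ln D)/n\to\infty$, every fixed $r$ is allowed, and $\kappa(r)\to0$ as $r\to\infty$. This proves 1).

For 2), let $u=D^{1/(n+1)}$. If $u\le e$, then $D\le eu^n$ and Theorem~\ref{th:upper} suffices. Otherwise take $r=u/e-1$. Then $\kappa(r)D\le e(2+\ln D)u^n$ and $e^{n\eta(r)}\le(e(1+r))^n=u^n$. Moreover $n\le\ln D$, so $3n(1+\log_2D)=O(\sqrt D)=O(u^n)$. Now apply Theorem~\ref{th:fine}.
\end{proof}

\subsection{Time to consensus and initial seeding}
On a consensus network with a common truth, $\tau$ is the time to consensus, by Fact~\ref{fact}. Such a network has no proper subgroup that can resist outside influence. Nevertheless, it can be asymptotically as slow as any other network.

\begin{theorem}[Slow consensus]\label{th:cons}
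Consider the dynamics of Definition~\ref{def:pid} with $\bO=\{0,\dots,D\}$ and common truth $0$. Let $k$ be as in \eqref{eq:k}. If $n\ge36k^2$, there are a consensus network and an initial state in $\{D-1,D\}^n$ such that
\[
\E\tau\ge2n^2D\Big(1-\frac{10k^2}{n}\Big).
\]
In particular, the worst-case expected time on consensus networks is $(2-o(1))n^2D$ when $\ln D=o(\sqrt n)$.
\end{theorem}

\begin{proof}
We adapt the proof of Theorem~\ref{th:lower}. The scouts now act one at a time, and a chain of relays passes their minimum to the head of the path.

\emph{Step 1 (the network):}
Take scouts $q_1,\dots,q_k$, relays $u_1,\dots,u_k$ and path nodes $v_1,\dots,v_L$, where $L=n-2k$. Put
\[
L'=L-9k(k-1)\ge n-9k^2\ge27k^2
\]
and $p_j=v_{L'+9k(j-1)}$, so that $p_1=v_{L'}$ and $p_k=v_L$. The weights are as follows.
\begin{itemize}
\item Node $v_j$ puts weight $1/2$ on itself and $1/2$ on $v_{j-1}$, where $v_0=u_k$.
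\item Scout $q_j$ puts weight $1$ on $p_j$.
\item Relay $u_j$ puts weight $1/2$ on $q_j$ and $1/2$ on $u_{j-1}$, where $u_0=u_1$.
\end{itemize}
No edge of weight at least $1/2$ can leave a strictly cohesive set. All edges have such a weight and the graph is strongly connected, so this is a consensus network.

Equation \eqref{eq:gain} gives the following rule. Suppose a node puts weight $1/2$ on each of two inputs, and one input is not below the node's own opinion. Then the node is mobile exactly when the other input is below it. In that case its Pareto set is the interval from that input to its own opinion. The rule always applies to path nodes.

\emph{Step 2 (one round):}
Say that the relays are \emph{settled} if $x_{u_j}=\min_{l\le j}x_{q_l}$ for all $j$. A round at level $h\in\{1,\dots,D-1\}$ starts from the following state. Nodes $v_1,\dots,v_{L'}$ hold $h$ and the other path nodes hold $h+1$. Some number $N\in J$ of scouts hold $h$ and the others hold $h+1$. The relays are settled. The round ends when $v_{L'}$ moves. Toss coins for the lagging scouts and define $Y$ as before.

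The \emph{old wave} consists of the successive moves of $v_{L'+1},\dots,v_L$ to $h$. The \emph{new wave} consists of the successive moves of $v_1,\dots,v_{L'}$ to $h-1$. \emph{Task} $j$ begins when $p_j$ first holds $h$ in this round. It is complete once $x_{q_j}\le h$ and the relays are settled. The round \emph{fails} if $Y\notin J$, if a task begins before the previous one is complete, or if the round ends before task $k$ is complete. We follow the process up to the first failure.

At the start of task $j$ the relays are settled, so no relay is above either of its inputs. During the task, $q_j$ is the only scout that can move. If it is lagging, its Pareto set is $\{h-1,h,h+1\}$, and it moves once. The relays before $u_j$ stay immobile. The input $u_{j-1}$ is never below $u_j$, and for $l>j$ the input $q_l$ is never below $u_l$. The rule of Step 1 therefore applies to every relay. It follows that no relay goes below its settled value, and that the first unsettled relay, if any, is mobile. Between tasks, no scout or relay moves.

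Consequently, all opinions stay in $\{h-1,h,h+1\}$, and the scouts and relays make at most $3k$ moves in the whole round. While a task is incomplete, such a move has probability at least $1/(2n)$ per step. Until it is finished, the old wave advances with probability $1/(2n)$ per step. The new wave advances with probability at most $1/(2n)$ per step.

\emph{Step 3 (failure probability):}
The old wave makes $9k$ moves between the starts of consecutive tasks. By Lemma~\ref{lem:prob} with $a=3k$, a given task is overtaken by the next with probability at most $e^{-3k/2}$.

The old wave and the tasks together make at most $9k(k-1)+3k\le9k^2$ moves. Until task $k$ is complete, one of these moves occurs with probability at least $1/(2n)$ per step. The new wave needs $L'\ge27k^2$ moves. By Lemma~\ref{lem:prob} with $a=9k^2$, the round ends too early with probability at most $e^{-9k^2/2}$.

In total, the round fails with probability at most $1/(nD)+ke^{-k}\le2/(nD)$. If it does not fail, then $Y\ge1$, so $u_k$ reaches $h-1$ and the new wave is completed. For $h\ge2$, the result is a starting state for level $h-1$.

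\emph{Step 4 (counting moves):}
Initially, place $\lfloor k/3\rfloor$ scouts at $D-1$, place the other scouts and all path nodes at $D$, and let the relays be settled. This is a round at level $D$ in which only the new wave remains. Count the new-wave moves in the $D$ rounds as in Step 3 of the proof of Theorem~\ref{th:lower}. We obtain $\E\tau\ge2nL'D(1-2/n)$, which implies the stated bound. The last assertion follows with Theorem~\ref{th:upper}.
\end{proof}

For $D\ge2$, nobody in this example starts at the truth. On a consensus network, one node that does so already satisfies the hypothesis of the next theorem, and the dependence on $D$ becomes logarithmic.

\begin{theorem}[Time to consensus on the truth under seeding]\label{th:seed}
Consider the dynamics of Definition~\ref{def:pid} with a common truth $\theta$. Suppose that every non-empty strictly cohesive set contains a node that starts at $\theta$. Then the time $\tau_\theta$ to consensus on $\theta$ satisfies
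\[
\E\tau_\theta\le6n(n\ln3+\ln D+2).
\]
For every $n$ and $D$, some consensus network with one such node and $\theta=m$ has $\E\tau_\theta\ge\max\{n(n-1),\,n\ln D\}$.
\end{theorem}

\begin{proof}
Shift $\bO$ so that $\theta=0$. No non-empty set of nodes with non-zero initial opinions is strictly cohesive. These nodes can therefore be ordered as $i_1,\dots,i_K$ with $w_{i_l}(\{i_l,\dots,i_K\})\le1/2$ for all $l$. Put
\[
d_l=|x_{i_l}|,\qquad R_l=\sum_{j<l}d_j,\qquad\Psi=\sum_{l=1}^K3^{-l}d_l.
\]
Suppose $d_l>R_l$, and by symmetry let $x_{i_l}>0$. Then $\V_{>R_l}(x)\subseteq\{i_l,\dots,i_K\}$, so $R_l\in P_{i_l}(x)$ by Lemma~\ref{lem:pareto}. By the same lemma, activating $i_l$ lowers $d_l$ by at least $(d_l-R_l)/3$ in expectation. This bound is trivial when $d_l\le R_l$.

Since $\sum_l3^{-l}R_l\le\Psi/2$, each step lowers $\Psi$ by at least $\Psi/(6n)$ in expectation. Initially $\Psi\le D$, and $\Psi\ge3^{-n}$ unless $x=0$. Markov's inequality gives
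\[
\Prob(\tau_\theta>t)\le\min\{1,\,3^nDe^{-t/(6n)}\}.
\]
Summing over $t\ge0$ proves the upper bound.

For the lower bound, let $\bO=\{0,\dots,D\}$ and take the cycle with $w_{ii}=w_{i,i-1}=1/2$, with indices modulo $n$. It is a consensus network. Start node $1$ at $0$ and all others at $D$. For $2\le i<n$, node $i+1$ cannot move before node $i$ has moved, so $\E\tau_\theta\ge n(n-1)$. Node $2$ always has Pareto set $\{0,\dots,x_2\}$. By identity \eqref{eq:harm} in Appendix~\ref{app:call}, it needs $1+\sum_{j=1}^D1/j\ge\ln D$ activations on average to reach $0$. Hence $\E\tau_\theta\ge n\ln D$.
\end{proof}

\section{Conclusions}
With uniform updates, the PID opinion dynamics reaches an equilibrium within $2n^2D$ steps in expectation, whatever the network and the individual truths. For a common truth, this bound is asymptotically attained exactly when the number of opinions is subexponential in the population size. The slow instances approach the truth through a long succession of small overshoots. A seed in every non-empty strictly cohesive set makes overshoots unnecessary and reduces the worst case to $\Theta(n^2+n\ln D)$.

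Several questions remain. When $\ln D$ is much larger than $n$, we do not know the exact order of $T(n,D)$. Theorem~\ref{th:fine} is proved only for a common truth. For consensus networks, we have not determined whether the constant $2$ persists beyond $\ln D=o(\sqrt n)$.

\appendices

\section{Proof of Lemma~\ref{lem:pareto}}\label{app:pareto}
Both costs are convex in $z$, so $P_i(x)$ is an integer interval that contains $x_i$. The cognitive constraint confines it to $[x_i-2d,x_i]$. This proves 1).

The gain $\gamma_i(h;x)$ is non-decreasing in $h$. If $w_i(\V_{>h}(x))\le1/2$, all terms of \eqref{eq:gain} with $z=h$ are non-negative, so $h\in P_i(x)$. By 1), node $i$ is mobile if and only if $x_i-1\in P_i(x)$. For $d>0$, this means $\gamma_i(x_i-1;x)\ge0$. This proves 2).

Statement 3) is immediate for $s\le d$. If $s=d+a$ with $1\le a\le d$, then
\begin{align*}
\E|z-\theta_i|&=\frac{d(d+1)+a(a+1)}{2(d+a+1)}\\
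&\le\frac{(d+1)(d+a)}{2(d+a+1)}\le\frac{d(d+1)}{2d+1}\le\frac{2d}{3}.
\end{align*}

\section{Proof of Lemma~\ref{lem:prob}}\label{app:prob}
We use Hoeffding's inequality~\cite{Hoeffding}: a binomial variable with $\nu$ trials deviates from its mean by at least $\delta$ in a given direction with probability at most $e^{-2\delta^2/\nu}$.

In 1), the mean of $Y$ lies in $(5k/18,7k/18)$. The event $Y\notin J$ requires a deviation of at least $k/18$, so its probability is at most $2e^{-k/162}\le1/(nD)$.

In 2), list the types of the A- and B-steps in order, and pad the list with A's after the stopping time. Given the earlier entries, each entry is B with probability at most $1/2$. The number of B's among the first $4a$ entries is therefore stochastically dominated by $\mathrm{Bin}(4a,1/2)$. On the event in question this number is at least $3a$, which has probability at most $e^{-a/2}$.

\section{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}
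We compare the sweep with a copy in which every entering node stops exactly at the barrier. For $x,y\in\bO^n$ and $b\in\mathbb Z_{\ge0}\cup\{\infty\}$, say that $y$ \emph{shadows} $x$ at $b$ if
\begin{itemize}
\item[(a)] each $x_j$ lies between $0$ and $y_j$, inclusive;
\item[(b)] $x_j=y_j$ whenever $|y_j|>b$;
\item[(c)] no level $h<b$ is open in $y$.
\end{itemize}
By (a) and (b), for $h\ge0$,
\begin{equation}\label{eq:incl}
\V_{>h}(x)\subseteq\V_{>h}(y),\qquad\V_{<-h}(x)\subseteq\V_{<-h}(y),
\end{equation}
with equality for $h\ge b$. Thus $x$ and $y$ have the same open levels $h\ge b$. Updating the barrier from $b$ gives the same value $b'$ in both states, and $y$ shadows $x$ at $b'$.

Fix $o$, and consider a sweep in progress with state $x$ and barrier $b$. Let $f_t(x,b)$ be the probability that it ends within $t$ further steps, that none of them is exposed, and that every node $i$ entering in these steps has overshoot $o_i$. Let $p(y,b)$ be the probability that a sweep in progress with state $y$ and barrier $b$ ends in an equilibrium. A sweep with $b=\infty$ is regarded as having just ended. We prove by induction on $t$ that
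\begin{equation}\label{eq:claim}
f_t(x,b)\le p(y,b)\quad\text{whenever $y$ shadows $x$ at $b$.}
\end{equation}
If $b=\infty$, then $y$ is an equilibrium by (c), so $p(y,b)=1$. If $b<\infty$ and $t=0$, the left side is $0$.

Now let $b<\infty$ and $t\ge1$. Condition both sweeps on activating the same node $i$. It suffices to compare the two conditional probabilities. If the step is exposed in $x$, the first of them is $0$. Assume therefore that it is not.

\emph{Case 1: $|y_i|\le b$.} Either $y_i=0$, or level $|y_i|-1$ is not open in $y$ by (c). Hence $P_i(y)=\{y_i\}$, and the step is not exposed in $y$. In $x$, the new opinion of $i$ lies between $0$ and $x_i$. So $y$ shadows every possible new state at $b$, and therefore also at the updated barrier. The induction hypothesis gives the comparison.

\emph{Case 2: $|y_i|>b$.} By symmetry, let $x_i=y_i>b$. Since the step is not exposed, $P_i(x)\subseteq\{1,\dots,x_i\}$. By \eqref{eq:incl}, we have $\gamma_i(h;y)\le\gamma_i(h;x)$ for $h\ge0$, with equality for $h\ge b$. By \eqref{eq:gain}, every non-negative element of $P_i(y)$ belongs to $P_i(x)$, and the two sets have the same elements $z\ge b$. In particular $0\notin P_i(y)$, so the step is not exposed in $y$. Because $P_i(y)$ is an interval, we get
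\[
P_i(y)\subseteq P_i(x).
\]

The only choices $z\in P_i(x)$ that contribute to $f_t(x,b)$ are those with $z>b$ and possibly the single value $z=b-o_i$. On these choices, the map $z\mapsto z'=\max\{z,b\}$ is injective. Moreover, $z'$ lies in the interval $P_i(x)$ and is at least $b$, so $z'\in P_i(y)$. The choice $z'$ in $y$ has probability $1/|P_i(y)|$, which is at least the probability $1/|P_i(x)|$ of the choice $z$ in $x$.

Let $x'$ and $y'$ be the states after these two choices. They satisfy (a) and (b) at $b$. Since $z'\ge b$, the move in $y$ changes none of the sets $\V_{>h}$ and $\V_{<-h}$ with $0\le h<b$. Hence (c) holds too. So $y'$ shadows $x'$ at $b$, and therefore at the common updated barrier $b'$. By induction, $f_{t-1}(x',b')\le p(y',b')$. Summing over the contributing values of $z$ completes the comparison.

This proves \eqref{eq:claim}. At the start of a sweep, $b$ is the lowest open level, so $x$ shadows itself at $b$. A clean sweep with overshoot vector $o$ is counted by $f_t(x,b)$ for all large $t$. Letting $t\to\infty$ proves the lemma.

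\section{Proof of Lemma~\ref{lem:call}}\label{app:call}
For 1), let the selected node have $x_i>b$, the other case being symmetric. Until the call ends, no opinion changes sign, so $\V_{>b}$ can only shrink. Node $i$ therefore stays pulled at $b$. The barrier stays at $b$, and $\{b,\dots,x_i\}\subseteq P_i(x)$ by Lemma~\ref{lem:pareto}.

Let $H_g=\sum_{j=1}^g1/j$. Put $\psi(0)=0$ and $\psi(g)=1+H_g$ for $g\ge1$. From $\sum_{j=1}^gH_j=(g+1)H_g-g$ we obtain
\begin{equation}\label{eq:harm}
\frac1{g+1}\sum_{j=0}^g\psi(j)=\psi(g)-1\qquad(g\ge1).
\end{equation}
Each activation of $i$ thus lowers $\psi(\max\{x_i-b,0\})$ by at least $1$ in expectation, since further choices below $b$ only lower the average. The supermartingale argument of Theorem~\ref{th:upper} bounds the expected length of the call by $n\psi(g)\le n(2+\ln g)$.

For 2), consider an exposed step, say with $x_i=d>0$. Then $P_i(x)=\{-a,\dots,d\}$ with $0\le a\le d$. The number of its elements with $|z|\le d/2$ is at least
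\[
1+\Big\lfloor\frac d2\Big\rfloor+\Big\lfloor\frac a2\Big\rfloor\ge\max\Big\{1,\frac{d+a}2\Big\}\ge\frac{d+a+1}3.
\]
So an exposed step at least halves $|x_i|$ with conditional probability at least $1/3$. A positive integer that is at most $D$ reaches $0$ after at most $1+\log_2D$ such halvings, and $|x_i|$ never increases. Summing over the nodes proves 2).

\end{document}
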